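\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Stabilization With Uniform Overshoot Under Time-Varying Delays: A Riccati LMI Is Necessary, and Sufficient up to a Sharp Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the delayed terms of a linear system can be if it is to be stabilized for all bounded time-varying state delays, with an overshoot independent of the delay bound. The delay-free part is assumed stabilizable, and the delays may vary arbitrarily fast. We show that the classical Riccati linear matrix inequality (LMI), a sufficient condition for constant delays, gives a necessary condition here. Once the delayed terms exceed the largest size the LMI allows, every causal controller, linear or not, has an overshoot at least proportional to the delay bound. Conversely, let $\nu\geq1$ be the state dimension minus the rank of the input matrix. If the LMI holds with the delayed terms multiplied by $2\nu-1$, then an event-triggered constant gain achieves exponential stability, with an overshoot and a minimum inter-event time independent of the delay bound. Neither the linear growth nor the factor $2\nu-1$ can be improved. Local versions are given for nonlinear plants.
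\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{D}{elays} in a plant are often unknown and variable, so one wants controllers that rely on them as little as possible~\cite{Gu,Fridman}. The same holds in event-triggered control~\cite{Tabuada}, where the input is recomputed only when a sampling error reaches a threshold. For time-delay systems, an exponentially decaying term in the threshold prevents the updates from accumulating~\cite{ZGB}. Zhang~\cite{Zhang} combined such a threshold with a Halanay-type inequality and obtained an LMI design that works for every bounded delay, however fast it varies. When that LMI is infeasible, however, nothing follows: the fault may lie with the quadratic Lyapunov function, the linear gain, the trigger, or the plant.

Delay-independent criteria come in two families. Razumikhin and Halanay arguments~\cite{Halanay,Jankovic,Zhang} need no bound on the rate of the delay. The simplest Lyapunov--Krasovskii functional gives a Riccati inequality~\cite{BEFB,Verriest}, which is less restrictive than the quadratic Halanay test but is derived for constant or slowly varying delays. It is not necessary for stability under all constant delays. Its feasibility has recently been characterized in~\cite{Humpherys} (see also~\cite{Shalit}), and exact tests for constant delays use hierarchies of larger LMIs~\cite{Bliman,Bajodek}. For positive systems, stability under time-varying delays is equivalent to the Riccati inequality, by~\cite{Liu,Mason}. For general plants, we know of no LMI that bounds from both sides what an arbitrary controller can achieve under time-varying delays.

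We show that the Riccati LMI does this. Multiply the delayed terms by $\kappa>0$, and assume that the delay-free part is stabilizable. Let $\kappa^*$ be the supremum of the $\kappa$ for which causal controllers of any kind stabilize the plant for all bounded time-varying delays, with an overshoot independent of the delay bound. Let $\kappa_R$ be the supremum of the $\kappa$ for which the Riccati LMI is feasible. If $\nu\geq 1$ is the state dimension minus the rank of the input matrix, then, for any number of delays,
\begin{equation}\label{main}
\frac{\kappa_R}{2\nu-1}\leq\kappa^*\leq\kappa_R.
\end{equation}
The right inequality is the main result. It loses no dimension factor, although the sets that a nonlinear controller keeps invariant can be far from ellipsoids. It is also quantitative: for $\kappa>\kappa_R$ the overshoot grows at least linearly with the delay bound. The left inequality is achieved by an event-triggered constant gain, and its constant is optimal for every $\nu$. The LMI of~\cite{Zhang} has no guarantee of this kind, even in dimension three (Example~\ref{Ex3}).

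Several ingredients come from earlier work. Convex invariant sets and Euler approximations are standard in peak-to-peak control~\cite{Shamma,Lu}, where nonlinear controllers can outperform linear ones~\cite{Stoorvogel}. The left inequality in~\eqref{main} and its sharpness refine the comparison of peak and $H_\infty$ gains by Boyd and Doyle~\cite{BoydDoyle}. Covariance certificates for infeasibility of the Riccati inequality appear, for one delay and no input, in~\cite{Humpherys}. The new step is to realize such a certificate by Gaussian vectors and to test it against seminorms extracted from the trajectories of an arbitrary controller.

Section~\ref{Sec2} defines the controllers and the two margins. Section~\ref{Sec3} derives the seminorm inequality and the other lemmas. The main theorems are proved in Section~\ref{Sec4}. Section~\ref{Sec5} contains three examples, and Section~\ref{Sec6} lists what remains open.

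\emph{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We put $\|\phi\|_{\bar\tau}=\max_{-\bar\tau\leq\theta\leq0}\|\phi(\theta)\|$. Inequalities between symmetric matrices refer to the semidefinite order. The symbols $B^+$, $\mathrm{D}^+$, $\E$ and $\Cov$ denote the pseudoinverse, the upper right Dini derivative, the expectation and the covariance matrix.

\section{Problem Formulation}\label{Sec2}

The plant is
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot x(t)=A_0x(t)+\kappa\sum_{i=1}^qA_ix(t-\tau_i(t))+Bu(t),\\[2pt]
x(\theta)=\phi(\theta),\quad \theta\in[-\bar\tau,0],
\end{array}\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, a continuous initial function $\phi$, and continuous delays $\tau_i:[0,\infty)\to[0,\bar\tau]$. Throughout, $(A_0,B)$ is stabilizable and
\[
\nu=n-\rank B\geq1 .
\]

A \emph{causal controller} for the bound $\bar\tau$ assigns a locally integrable input $u$ to each $\phi$ and each $\tau=(\tau_1,\dots,\tau_q)$, subject to one condition. For fixed $\phi$, delays that agree on $[0,t]$ must produce inputs that agree almost everywhere on $[0,t]$. The controller may therefore be nonlinear, discontinuous or time-varying. It may use the whole past of the state and of the delays, and its input need not be bounded. Its \emph{overshoot} is the least $M\in[1,\infty]$ such that $\|x(t)\|\leq M\|\phi\|_{\bar\tau}$ for all $\phi$, $\tau$ and $t\geq0$.

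We call $\kappa$ \emph{tolerable} if there is a constant $M$ with the following property: for every $\bar\tau>0$, some causal controller and some $\beta>0$ give
\begin{equation}\label{ges}
\|x(t)\|\leq M\|\phi\|_{\bar\tau}e^{-\beta t}\quad\text{for all }\phi,\ \tau\text{ and }t\geq0.
\end{equation}
This is the type of estimate that a Halanay inequality delivers: the rate depends on $\bar\tau$ and the overshoot does not. Let $\kappa^*$ be the supremum of the tolerable $\kappa$.

The \emph{Riccati LMI at level $\kappa$} asks for $Q>0$, $R_i>0$ and $Y\in\R^{m\times n}$ such that
\begin{equation}\label{LMI}
\mathcal M=\begin{bmatrix}
\Psi&Q&\cdots&Q\\
Q&-R_1&&\\
\vdots&&\ddots&\\
Q&&&-R_q
\end{bmatrix}<0,
\end{equation}
where
\[
\Psi=A_0Q+QA_0^\top+BY+Y^\top B^\top+\kappa^2\textstyle\sum_iA_iR_iA_i^\top .
\]
For constant delays, \eqref{LMI} says that
\[
x^\top(t)Q^{-1}x(t)+\textstyle\sum_i\int_{t-\tau_i}^tx^\top(\theta) R_i^{-1}x(\theta)\dd\theta
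\]
is a Lyapunov--Krasovskii functional under $u=YQ^{-1}x$~\cite{BEFB}. Let the columns of $N\in\R^{n\times\nu}$ be a basis of $\ker B^\top$. By a Schur complement and Finsler's lemma, \eqref{LMI} holds for some $Y$ if and only if
\begin{equation}\label{projected}
N^\top\!\Big(A_0Q+QA_0^\top+\sum_i\big(\kappa^2A_iR_iA_i^\top+QR_i^{-1}Q\big)\Big)N<0.
\end{equation}
Let $\kappa_R$ be the supremum of the feasible levels. It is positive by stabilizability, and every level below it is feasible.

For the sufficiency part we use the event-triggered law
\begin{equation}\label{law}
u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}),
\end{equation}
with $t_0=0$, sampling error $\epsilon(t)=x(t_k)-x(t)$, and
\begin{equation}\label{trigger}
t_{k+1}=\inf\{t>t_k:\|\epsilon(t)\|\geq\sigma\|x(t)\|+\alpha\|\phi\|_{\bar\tau}e^{-\beta t}\}.
\end{equation}
Thresholds of this form are used in~\cite{ZGB,Zhang}. If $\phi=0$, we set $u=0$ and make no updates.

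\section{A Seminorm Inequality and Auxiliary Lemmas}\label{Sec3}

The first lemma turns any controller whose overshoot is small compared with $\bar\tau$ into a static inequality between seminorms.

\begin{lemma}\label{Lemma1}
Let $\mathcal E\neq\{0\}$ be a subspace of $\R^n$. There is a constant $C$, depending only on $\kappa$ and the $A_i$, and for each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, such that the following holds. Suppose that a causal controller for the bound $\bar\tau$ has overshoot $M\leq\bar\tau/C_\varepsilon$. Then there are $s>0$, seminorms $f,h$ on $\R^n$, and a unit vector $\xi\in\mathcal E$ such that
\begin{equation}\label{ineqa}
f(p+sA_0^\top p)+s\kappa\sum_ih(A_i^\top p)\leq f(p)+Cs\varepsilon\|p\|
\end{equation}
for all $p\in\ker B^\top$, and
\begin{equation}\label{ineqb}
f(v)\leq h(v)+C\varepsilon\|v\|,\qquad|\xi^\top v|\leq h(v)\leq\|v\|
\end{equation}
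for all $v\in\mathcal E$.
\end{lemma}

\begin{proof}
For use in Corollary~\ref{Cor}, we allow in~\eqref{system} an extra term $r(t)$ that depends causally on the delays and satisfies $\|r(t)\|\leq\varepsilon$. The value of $C$ may change from line to line. Put
\[
n_\varepsilon=1+(1+4/\varepsilon)^n,\qquad C_\varepsilon=(12n_\varepsilon+7)/\varepsilon .
\]
Let $E$ be the orthogonal projection onto $\mathcal E$. We use only the initial function $\phi(\theta)=\max\{\theta,-1\}\xi_0$, where $\xi_0\in\mathcal E$ is a unit vector. Thus $\|x(t)\|\leq M$ at all times.

A \emph{play} of length $t_*\leq\bar\tau-1$ consists of continuous functions $g_1,\dots,g_q$ on $[0,t_*]$ with $-1\leq g_i(t)\leq t$. The delays $\tau_i(t)=t-g_i(t)$ lie in $[0,\bar\tau]$ and can be extended as constants. By causality, the play determines $x$ on $[-1,t_*]$. Let $S$ be the convex hull of $Ex([-1,t_*])$, and let $\omega\in[1,2M]$ be its diameter. We attach to the play the numbers
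\[
\delta=\frac{\varepsilon\omega}{2M}<1,\quad s=\delta^2,\quad J=\lceil\delta^{-3}\rceil,\quad T=\delta+Js .
\]
Note that $T\leq3/\delta=6M/(\varepsilon\omega)$.

\emph{Step 1: a saturated play.} Call a play \emph{saturated} if, under every continuation, $Ex(t)$ stays within distance $\varepsilon\omega$ of $S$ for $t\in[t_*,t_*+T]$. Start from a play of length zero. As long as the current play is not saturated, prolong it by its own $T$ so that it visits a new point at distance more than $\varepsilon\omega$ from $S$.

Consider the prolongations that start with $\omega\in[2^k,2^{k+1})$. Their new points are more than $\varepsilon2^k$ apart, and all but the last lie in a set of diameter less than $2^{k+1}$. By comparing volumes, there are at most $n_\varepsilon$ such prolongations. Since $\omega\leq2M$, the procedure stops. At every stage the total length is at most
\[
\sum_{k\geq0}n_\varepsilon\frac{6M}{\varepsilon2^k}=\frac{12n_\varepsilon M}{\varepsilon},
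\]
so that $t_*+T\leq\bar\tau-1$ throughout. We fix the resulting saturated play. From now on we consider only continuations with $g_i(t)\leq t_*$.

\emph{Step 2: smoothing.} Write the plant as $\dot x=A_0x+d+Bu$, where
\[
d(t)=\kappa\textstyle\sum_iA_ix(g_i(t))+r(t),\qquad\|d(t)\|\leq CM .
\]
For $t\in[t_*+\delta,t_*+T]$, define
\begin{align*}
\bar x(t)&=\frac1\delta\int_{t-\delta}^tx(\theta)\dd\theta,\\
y(t)&=\bar x(t)+\frac1\delta\int_{t-\delta}^t(\theta-t+\delta)\,d(\theta)\dd\theta .
\end{align*}
Then $\|y-\bar x\|\leq CM\delta$ and $\|\dot{\bar x}\|\leq2M/\delta$. For $p\in\ker B^\top$, differentiation gives
\begin{equation}\label{ydot}
p^\top\dot y(t)=p^\top\big(A_0\bar x(t)+d(t)\big)\quad\text{a.e.}
\end{equation}

Take any continuation up to the time $t=t_*+\delta+js$, where $0\leq j<J$, and any $\theta_1,\dots,\theta_q\in[-1,t_*]$. Move each $g_i$ linearly to $\theta_i$ during $[t,t+s\delta]$, and hold it there until $t+s$. On $[t,t+s]$, the function $\bar x$ differs from $y(t)$ by at most $CM\delta$. The integral of $d$ over this interval differs from $s\kappa\sum_iA_ix(\theta_i)$ by at most $CMs\delta+s\varepsilon$. Since $M\delta=\varepsilon\omega/2$ and $\omega\geq1$, integrating~\eqref{ydot} yields
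\begin{align}\label{step}
p^\top y(t+s)\geq{}&(p+sA_0^\top p)^\top y(t)\nonumber\\
&+s\kappa\textstyle\sum_i(A_i^\top p)^\top x(\theta_i)-Cs\varepsilon\omega\|p\|.
\end{align}

\emph{Step 3: support functions.} For $v\in\R^n$, let $f_j(v)$ be the supremum of $v^\top y(t_*+\delta+js)$ over all continuations, and let $h_0(v)=\max_{\theta\in[-1,t_*]}v^\top x(\theta)$. These functions are sublinear, and $|f_j(v)|\leq CM\|v\|$. By causality, $y(t)$ in~\eqref{step} does not depend on the choice of the $\theta_i$. Taking suprema separately, we get
\[
f_{j+1}(p)\geq f_j(p+sA_0^\top p)+s\kappa\textstyle\sum_ih_0(A_i^\top p)-Cs\varepsilon\omega\|p\|.
\]
Average over $j=0,\dots,J-1$. The end terms contribute at most $CM\|p\|/J\leq Cs\varepsilon\omega\|p\|$. Add the same inequality for $-p$ and divide by $\omega$. This gives~\eqref{ineqa} for the seminorms
\[
f(v)=\sum_{j=0}^{J-1}\frac{f_j(v)+f_j(-v)}{J\omega},\qquad h(v)=\frac{h_0(v)+h_0(-v)}{\omega}.
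\]

For $v\in\mathcal E$, saturation and the bound on $y-\bar x$ give $f_j(v)\leq h_0(v)+C\varepsilon\omega\|v\|$. This proves the first part of~\eqref{ineqb}. Finally, $\omega h(v)$ is the width of $S$ in the direction $v$. Hence the second part holds when $\omega\xi$ is the difference of two points of $S$ at distance $\omega$.
\end{proof}

The second lemma expresses infeasibility of the LMI in terms of Gaussian vectors.

\begin{lemma}\label{Lemma2}
Suppose that~\eqref{LMI} is infeasible at level $\kappa'$. Then there are jointly Gaussian centered vectors $p,v_1,\dots,v_q$ in $\R^n$ such that
\begin{itemize}
\item[(i)] $B^\top p=0$ almost surely;
\item[(ii)] $\Cov(v_i)\leq\Cov(\kappa'A_i^\top p)$ for each $i$;
\item[(iii)] $\Cov\big(p+sA_0^\top p+s\sum_iv_i\big)\geq\Cov(p)$ for all $s\geq0$;
\item[(iv)] $\Cov(A_i^\top p)\neq0$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
The values of $\mathcal M$ form a convex cone that does not meet the open cone of negative definite matrices. By separation and continuity, there is a matrix $Z\geq0$, $Z\neq0$, with $\tr(Z\mathcal M)\geq0$ for all $Q\geq0$, $R_i\geq0$ and $Y$. Let $(p,v_1,\dots,v_q)$ be centered Gaussian with covariance $Z$, and put $z=A_0^\top p+\sum_iv_i$ and $\Sigma=\Cov(p)$. Then
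\begin{align*}
0\leq\tr(Z\mathcal M)={}&2\E[p^\top Qz]+2\E[p^\top BYp]\\
&+\textstyle\sum_i\E\big[\kappa'^2p^\top A_iR_iA_i^\top p-v_i^\top R_iv_i\big].
\end{align*}
Set all variables but one to zero. The variable $Y$ gives $\Sigma B=0$, which is (i). The variable $R_i$ gives (ii). The variable $Q$ gives $\E[pz^\top+zp^\top]\geq0$, which implies (iii).

Suppose that (iv) fails. Then all $v_i$ vanish by (ii). Hence $\Sigma\neq0$ and $\Sigma A_0+A_0^\top\Sigma\geq0$. Choose $K_0$ and $Q_0>0$ with
\[
(A_0+BK_0)Q_0+Q_0(A_0+BK_0)^\top=-I .
\]
Multiplying by $\Sigma$ and taking traces gives $\tr(Q_0(\Sigma A_0+A_0^\top\Sigma))=-\tr\Sigma<0$, a contradiction.
\end{proof}

We will also use a standard comparison that goes back to Anderson~\cite{Anderson}. If $a,a'$ are centered Gaussian vectors and $f$ is a seminorm, then
\begin{equation}\label{anderson}
\Cov(a)\leq\Cov(a')\quad\Longrightarrow\quad\E f(a)\leq\E f(a').
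\end{equation}
Indeed, $a'$ is distributed as $a$ plus an independent centered vector, and Jensen's inequality applies.

The next lemma is the source of the constant $2\nu-1$.

\begin{lemma}\label{Lemma3}
Let $F\in\R^{\nu\times\nu}$ and $\Gamma_1,\Gamma_2\geq0$ satisfy $F+F^\top+\Gamma_1+\Gamma_2<0$. Then
\[
\int_0^\infty\tr\big(e^{F^\top t}\Gamma_1e^{Ft}+e^{Ft}\Gamma_2e^{F^\top t}\big)\dd t<2\nu-1.
\]
\end{lemma}

\begin{proof}
Put $\Gamma=-F-F^\top>0$ and
\[
X_1=\int_0^\infty e^{Ft}e^{F^\top t}\dd t,\qquad X_2=\int_0^\infty e^{F^\top t}e^{Ft}\dd t .
\]
The traces of their Lyapunov equations give $\tr(\Gamma X_1)=\tr(\Gamma X_2)=\nu$. Both $\|e^{Ft}v\|^2$ and $\|e^{F^\top t}v\|^2$ are at least $e^{-\|\Gamma\|t}\|v\|^2$, so $X_1,X_2\geq I/\|\Gamma\|$. The integral in the statement equals $\tr(\Gamma_1X_1)+\tr(\Gamma_2X_2)$. Since $\Gamma_2'=\Gamma-\Gamma_1>\Gamma_2$, it is strictly less than
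\begin{align*}
\tr(\Gamma_1X_1)+\tr(\Gamma_2'X_2)&=2\nu-\tr(\Gamma_2'X_1)-\tr(\Gamma_1X_2)\\
&\leq2\nu-\tr\Gamma/\|\Gamma\|\leq2\nu-1.\qedhere
\end{align*}
\end{proof}

The last tool is the Halanay-type inequality of~\cite[Lemma~1]{Zhang}, whose proof was corrected in~\cite{Jonker}.

\begin{lemma}[\cite{Zhang,Jonker}]\label{Lemma4}
Let $a,b,c,\beta,\bar\tau>0$ with $a>b+c$, and let $\lambda>0$ solve $a=be^{\lambda\bar\tau}+\lambda+c$. Let $v:[-\bar\tau,\infty)\to[0,\infty)$ be continuous, and put $\bar v(t)=\max_{[t-\bar\tau,t]}v$. If
\[
\mathrm D^+v(t)\leq-av(t)+b\bar v(t)+c\bar v(0)e^{-\beta t}\quad\text{for }t\geq0,
\]
then $v(t)\leq\bar v(0)e^{-\min\{\lambda,\beta\}t}$ for $t\geq0$.
\end{lemma}

\section{Stabilizability Criterion}\label{Sec4}

We begin with necessity.

\begin{theorem}\label{Th1}
If $\kappa>\kappa_R$, then there is $c>0$ such that, for every $\bar\tau>0$, every causal controller for system~\eqref{system} has overshoot at least $c\bar\tau$. In particular, $\kappa^*\leq\kappa_R$.
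\end{theorem}

\begin{proof}
Fix $\kappa'\in(\kappa_R,\kappa)$, and take $p,v_1,\dots,v_q$ from Lemma~\ref{Lemma2}. Let $\mathcal E$ be the sum of the ranges of the matrices $\Cov(A_i^\top p)$. By (iv), $\mathcal E\neq\{0\}$. By (ii), all the vectors $A_i^\top p$ and $v_i$ lie in $\mathcal E$ almost surely. By the definition of $\mathcal E$ and compactness,
\[
c_0=\min_{\xi\in\mathcal E,\ \|\xi\|=1}\ \sum_i\E|\xi^\top A_i^\top p|>0 .
\]
With $C$ from Lemma~\ref{Lemma1}, put $C'=C(\E\|p\|+\sum_i\E\|v_i\|)$. Fix $\varepsilon\in(0,1)$ such that $C'\varepsilon<(\kappa-\kappa')c_0$.

Suppose that some controller has overshoot at most $\bar\tau/C_\varepsilon$, and take $s,f,h$ from Lemma~\ref{Lemma1}. Property (iii), inequality~\eqref{anderson} and the triangle inequality give
\[
\E f(p)\leq\E f(p+sA_0^\top p)+s\textstyle\sum_i\E f(v_i).
\]
By (i), we can apply~\eqref{ineqa} to $p$:
\[
\E f(p+sA_0^\top p)\leq\E f(p)-s\kappa\textstyle\sum_i\E h(A_i^\top p)+Cs\varepsilon\E\|p\|.
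\]
By~\eqref{ineqb}, (ii) and~\eqref{anderson},
\[
\E f(v_i)\leq\kappa'\E h(A_i^\top p)+C\varepsilon\E\|v_i\|.
\]
Combining the three inequalities, we obtain
\[
(\kappa-\kappa')\textstyle\sum_i\E h(A_i^\top p)\leq C'\varepsilon .
\]
The sum is at least $c_0$ by~\eqref{ineqb}, which contradicts the choice of $\varepsilon$. The theorem follows with $c=1/C_\varepsilon$.
\end{proof}

\begin{remark}
Suppose that nonlinear controllers keep the overshoot bounded, or merely $o(\bar\tau)$, under time-varying delays at level $\kappa$. By Theorem~\ref{Th1}, at every smaller level a constant gain handles all constant delays, and a quadratic functional certifies this. In particular, no control Razumikhin or Halanay function that gives bounded overshoot can go beyond $\kappa_R$, whatever its shape. Taking $B=0$ gives the corresponding statement about stability. The proof uses delays that vary quickly, and we make no claim for delays with a prescribed rate bound.
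\end{remark}

We turn to sufficiency.

\begin{theorem}\label{Th2}
Suppose that~\eqref{LMI} is feasible at level $(2\nu-1)\kappa$. Then there are a gain $K$ and positive constants $\alpha,\sigma,M,\Delta$ with the following property. For every $\bar\tau>0$ there is $\beta>0$ such that system~\eqref{system} under~\eqref{law}--\eqref{trigger} satisfies~\eqref{ges}, and $t_{k+1}-t_k\geq\Delta$ for all $k$.
\end{theorem}

\begin{proof}
\emph{Step 1: the gain.} Let $Q,R_i$ solve~\eqref{projected} at level $(2\nu-1)\kappa$, and normalize $N$ so that $N^\top QN=I$. Put $L=QN$, $F=N^\top A_0L$, and
\[
G_i=R_i^{-1/2}L,\qquad H_i=(2\nu-1)\kappa N^\top A_iR_i^{1/2}.
\]
Then~\eqref{projected} reads $F+F^\top+\sum_iG_i^\top G_i+\sum_iH_iH_i^\top<0$. Define $\mu_i>0$ and $\rho_i\geq0$ by
\[
\mu_i^2=\int_0^\infty\|G_ie^{Ft}\|_F^2\dd t,\qquad\rho_i^2=\int_0^\infty\|e^{Ft}H_i\|_F^2\dd t .
\]
Lemma~\ref{Lemma3} gives
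\begin{equation}\label{murho}
2\textstyle\sum_j\mu_j\rho_j\leq\sum_j(\mu_j^2+\rho_j^2)<2\nu-1 .
\end{equation}
Splitting $e^{Ft}$ into two equal factors and applying the Cauchy--Schwarz inequality, we also get
\begin{equation}\label{CS}
\int_0^\infty\|G_ie^{Ft}H_j\|\dd t\leq2\mu_i\rho_j .
\end{equation}

Since $N^\top L=I$, the matrix $\Pi=I-LN^\top$ is a projection onto the range of $B$. For $\ell>0$, set
\begin{equation}\label{gain}
K=-B^+\Pi(A_0+\ell I).
\end{equation}
Then $A_K=A_0+BK=LN^\top A_0-\ell\Pi$. Along $\dot x=A_Kx$, the components $z=N^\top x$ and $e=\Pi x$ of $x=Lz+e$ satisfy
\[
\dot z=Fz+N^\top A_0e,\qquad\dot e=-\ell e .
\]
Hence $A_K$ is Hurwitz, and $\int_0^\infty\|e^{A_Kt}-Le^{Ft}N^\top\|\dd t=O(1/\ell)$. By~\eqref{CS},
\[
\gamma_{ij}:=\kappa\int_0^\infty\|R_i^{-1/2}e^{A_Kt}A_jR_j^{1/2}\|\dd t\leq\frac{2\mu_i\rho_j}{2\nu-1}+O(1/\ell).
\]
By~\eqref{murho}, we can fix $\ell$ so large that
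\begin{equation}\label{smallgain}
\textstyle\sum_j\gamma_{ij}\mu_j<\mu_i\quad\text{for all }i .
\end{equation}

\emph{Step 2: a nonquadratic Halanay function.} For $\eta>0$, define the norm
\[
W(p)=\int_0^\infty\!\Big(\kappa\sum_j\mu_j\|R_j^{1/2}A_j^\top e^{A_K^\top t}p\|+\eta\|e^{A_K^\top t}p\|\Big)\dd t .
\]
By~\eqref{smallgain}, we can fix $\eta$ so small that $W(p)\leq\mu_i\|R_i^{1/2}p\|$ for all $i$ and $p$. Put $H(p)=\kappa\sum_jW(A_j^\top p)$. Differentiating the integral with respect to its lower limit gives
\begin{equation}\label{Wdot}
\frac{\mathrm d}{\mathrm dt}W(e^{A_K^\top t}p)\Big|_{t=0}\leq-H(p)-\eta\|p\|.
\end{equation}
Choose $b,c>0$ such that $H(p)\leq bW(p)$ and $\eta\|p\|\geq4cW(p)$ for all $p$. Let
\[
V(x)=\max\{p^\top x:W(p)\leq1\}
\]
be the dual norm. If $x\neq0$ and $p$ attains this maximum, then $W(p)=1$ and $p^\top e^{A_Kt}x\leq W(e^{A_K^\top t}p)V(x)$, with equality at $t=0$. Therefore~\eqref{Wdot} implies
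\begin{equation}\label{Vdot}
p^\top A_Kx\leq-(H(p)+4c)V(x).
\end{equation}
This also holds trivially at $x=0$.

\emph{Step 3: the closed loop.} Let $\phi\neq0$. On a bounded time interval, Gronwall's inequality bounds $x$ and $\dot x$ independently of the event times, and the threshold in~\eqref{trigger} has a positive lower bound. So the events do not accumulate, and the solution exists for all $t\geq0$.

Put $v(t)=V(x(t))$, and define $\bar v$ as in Lemma~\ref{Lemma4}. Fix $\alpha,\sigma>0$, independently of $\bar\tau$, so small that~\eqref{trigger} implies
\[
V(BK\epsilon(t))\leq cv(t)+c\bar v(0)e^{-\beta t}.
\]
The derivative $\mathrm D^+v$ equals $p^\top\dot x$ for some $p$ that attains the maximum in $V(x(t))$, where $\dot x$ is the right derivative. Using~\eqref{Vdot} and $v\leq\bar v$, we obtain
\begin{align}\label{Halanay}
\mathrm D^+v&\leq-4cv+H(p)(\bar v-v)+V(BK\epsilon)\nonumber\\
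&\leq-(b+3c)v+b\bar v+c\bar v(0)e^{-\beta t}.
\end{align}
Let $\beta>0$ solve
\begin{equation}\label{beta}
b+2c=be^{\beta\bar\tau}+\beta .
\end{equation}
Lemma~\ref{Lemma4} gives $v(t)\leq\bar v(0)e^{-\beta t}$. This is~\eqref{ges}, with $M$ determined by the equivalence of $V$ and $\|\cdot\|$.

By~\eqref{beta}, $\beta\leq2c$ and $e^{\beta\bar\tau}\leq1+2c/b$. Hence on $[t_k,t_{k+1})$ we have $\|\dot x\|\leq C_1\|\phi\|_{\bar\tau}e^{-\beta t_k}$, where
\[
C_1=M\big(\|A_0\|+\|BK\|+\kappa(1+2c/b)\textstyle\sum_i\|A_i\|\big).
\]
If $T_k=t_{k+1}-t_k$ is finite, then~\eqref{trigger} forces $C_1T_k\geq\alpha e^{-2cT_k}$. So $T_k\geq\Delta$, where $\Delta>0$ solves $C_1\Delta e^{2c\Delta}=\alpha$.
\end{proof}

Together, Theorems~\ref{Th1} and~\ref{Th2} prove~\eqref{main}. The remaining gap cannot be reduced.

\begin{theorem}\label{Th3}
For all $\nu\geq1$, $m\geq1$ and $\vartheta<2\nu-1$, there is a system~\eqref{system} with one delay, $n=\nu+m$, $\rank B=m$ and $(A_0,B)$ controllable, for which $\kappa_R>\vartheta\kappa^*$.
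\end{theorem}

\begin{proof}
Let $\lambda_j=\Lambda^j$ with $\Lambda>1$, and consider
\begin{align*}
\dot z_j(t)&=\lambda_j\big(z_j(t)-y(t)+(-1)^j\kappa\,y(t-\tau(t))\big),\\
\dot y(t)&=u_1(t),
\end{align*}
for $j=1,\dots,\nu$, together with $m-1$ decoupled integrators. The pair $(A_0,B)$ is controllable because the $\lambda_j$ are distinct and nonzero. Let $e_j$ and $e_y$ be the coordinate vectors of $z_j$ and $y$.

First we show that $\kappa^*\leq1/(2\nu-1)$. If $\kappa$ is tolerable, then Lemma~\ref{Lemma1} applies for every $\varepsilon$, with $\mathcal E$ spanned by $e_y$. It gives $h(e_y)=1$ and $f(e_y)\leq1+C\varepsilon$. For $p=e_\nu/\lambda_\nu$ we have $A_0^\top p=\lambda_\nu p-e_y$ and $A_1^\top p=\pm e_y$. So~\eqref{ineqa} and the triangle inequality yield
\begin{equation}\label{last}
f(e_\nu)\leq1-\kappa+O(\varepsilon).
\end{equation}
For $j<\nu$ and $p=e_j/\lambda_j-e_{j+1}/\lambda_{j+1}$, we have $A_1^\top p=\pm2e_y$ and
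\[
A_0^\top p=\lambda_jp-(1-\Lambda^{-1})e_{j+1}.
\]
Since $\lambda_jf(p)\geq f(e_j)-\Lambda^{-1}f(e_{j+1})$, it follows that
\[
f(p+sA_0^\top p)\geq f(p)+s\big(f(e_j)-f(e_{j+1})\big).
\]
Thus~\eqref{ineqa} gives $f(e_j)\leq f(e_{j+1})-2\kappa+O(\varepsilon)$. Adding these inequalities to~\eqref{last}, we get
\[
0\leq f(e_1)\leq1-(2\nu-1)\kappa+O(\varepsilon).
\]
Letting $\varepsilon\to0$ proves the bound.

Next we show that any given level $\kappa<1$ is feasible when $\Lambda$ is large. Put $D=\diag(\lambda_j)$, $a=(\lambda_j)_j$ and $d=((-1)^j\lambda_j)_j$. The solution of $DX+XD=aa^\top-\kappa^2dd^\top$ satisfies
\[
(D^{-1/2}XD^{-1/2})_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\big(1-(-1)^{i+j}\kappa^2\big).
\]
This matrix tends to $\frac12(1-\kappa^2)I$ as $\Lambda\to\infty$. So for large $\Lambda$ there is $\eta>0$ with $Q_1=X-\eta I>0$. Take $N=[e_1\ \cdots\ e_\nu]$, and choose $Q>0$ with $QN=NQ_1+e_ya^\top$; this is possible by making the lower right block of $Q$ large. With $R_1=\diag(\rho I_\nu,I_m)$, the left side of~\eqref{projected} equals
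\[
DQ_1+Q_1D-aa^\top+\kappa^2dd^\top+\rho^{-1}Q_1^2=-2\eta D+\rho^{-1}Q_1^2 .
\]
This is negative definite for large $\rho$. Hence $\liminf_{\Lambda\to\infty}\kappa_R\geq1$, and the theorem follows.
\end{proof}

The criterion also applies locally to a nonlinear plant
\begin{equation}\label{nonlinear}
\dot x(t)=\mathcal F\big(x(t),x(t-\tau_1(t)),\dots,x(t-\tau_q(t)),u(t)\big).
\end{equation}

\begin{corollary}\label{Cor}
Let $\mathcal F$ be continuously differentiable with $\mathcal F(0)=0$. Let $A_0,\dots,A_q,B$ be its partial derivatives at the origin, with $(A_0,B)$ stabilizable and $\nu\geq1$.
\begin{itemize}
\item[(a)] If $\kappa_R<1$, then there is $c>0$ with the following property. Suppose that a causal controller for the bound $\bar\tau$ ensures $\|x(t)\|\leq M\|\phi\|_{\bar\tau}$ and $\|u(t)\|\leq M'\|\phi\|_{\bar\tau}$ in~\eqref{nonlinear}, for some finite $M,M'$, all delays and all sufficiently small $\phi$. Then $M\geq c\bar\tau$.
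\item[(b)] If $\kappa_R>2\nu-1$, then the conclusions of Theorem~\ref{Th2} hold for~\eqref{nonlinear} and all $\phi$ in a ball whose radius does not depend on $\bar\tau$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Apply the controller to $\rho\phi$, where $\phi$ is the initial function used in Lemma~\ref{Lemma1}, and divide $x$ and $u$ by $\rho$. The result solves~\eqref{system} with $\kappa=1$ and an extra causal term $r$, which tends to zero uniformly as $\rho\to0$. The proof of Lemma~\ref{Lemma1} allows such a term, so the proof of Theorem~\ref{Th1} applies.

(b) Multiply the nonlinear remainder of $\mathcal F$ by a smooth cutoff supported near the origin. If the support is small enough, the remainder adds at most $\frac c2(\bar v+\bar v(0)e^{-\beta t})$ to the right side of~\eqref{Halanay}. Step 3 of the proof of Theorem~\ref{Th2} then goes through with $\beta$ defined by $b+\frac32c=(b+\frac c2)e^{\beta\bar\tau}+\beta$ and with a larger $C_1$. By~\eqref{ges}, solutions with small $\phi$ stay in the region where the cutoff equals one.
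\end{proof}

The results give the following procedure for a plant~\eqref{system}.

\medskip
\noindent\rule{\columnwidth}{0.5pt}\\
\textbf{Test and design algorithm.}\\[-6pt]
\rule{\columnwidth}{0.5pt}
\begin{itemize}
\item[I.] Compute $\kappa_R$ from~\eqref{LMI} by bisection. If $\kappa>\kappa_R$, no causal controllers achieve an overshoot independent of $\bar\tau$.
\item[II.] If $(2\nu-1)\kappa<\kappa_R$, solve~\eqref{LMI} at level $(2\nu-1)\kappa$. Form the gain~\eqref{gain}, increasing $\ell$ until~\eqref{smallgain} holds.
\item[III.] Choose $\alpha$, $\sigma$ and $\beta$ as in Step 3 of the proof of Theorem~\ref{Th2}, and run~\eqref{law}--\eqref{trigger}.
\end{itemize}
\vskip-4pt
\noindent\rule{\columnwidth}{0.5pt}

\section{Examples}\label{Sec5}

The examples treat the case in which the criterion is exact, the optimality of Theorem~\ref{Th1}, and the quadratic Halanay test.

\begin{example}\label{Ex1}
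If $\nu=1$, then~\eqref{main} gives $\kappa^*=\kappa_R$. Let $p$ span $\ker B^\top$. The vectors $L=Qp$ with $Q>0$ are exactly those with $p^\top L>0$. Moreover, the infimum of $w^\top Rw+L^\top R^{-1}L$ over $R>0$ is $2|w^\top L|$. So by~\eqref{projected}, $\kappa^*$ is the supremum of the $\kappa$ for which some $L\in\R^n$ satisfies
\begin{equation}\label{LP}
p^\top L=1,\qquad p^\top A_0L+\kappa\textstyle\sum_i|p^\top A_iL|<0 .
\end{equation}
This is a linear program. The plant of~\cite[Example~2]{Zhang} is
\[
A_0=\begin{bmatrix}-1&-0.5\\3&2.5\end{bmatrix},\quad A_1=\begin{bmatrix}1.2&2\\-0.4&-1.2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix}.
\]
For $p=[1,-1]^\top$ and $L=[2/3,-1/3]^\top$ we get $p^\top A_0L=-5/3$ and $p^\top A_1L=0$. Hence every multiple of its delayed term is tolerable.
\end{example}

\begin{example}\label{Ex2}
Consider
\[
\dot z(t)=y(t)+\kappa y(t-\tau(t)),\qquad\dot y(t)=u(t).
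\]
Condition~\eqref{LP} gives $\kappa_R=1$. Nevertheless, for every $\kappa$ and $\bar\tau$ this plant can be stabilized exponentially with overshoot $O(1+\bar\tau)$.

Put $P=4(1+\bar\tau)$ and $y_k=-z(kP)/((1+\kappa)P)$. Move $y$ linearly to $y_k$ during $[kP,kP+1]$, and hold it there until $(k+1)P$. From time $kP+1+\bar\tau$ to the end of the period, $\dot z=(1+\kappa)y_k$. With $y_{-1}=\|\phi\|_{\bar\tau}$, it follows that
\[
|z((k+1)P)|\leq2(1+\kappa)(1+\bar\tau)\max\{|y_k|,|y_{k-1}|\}.
\]
Equivalently, $|y_{k+1}|\leq\frac12\max\{|y_k|,|y_{k-1}|\}$. So the state decays exponentially, $|y(t)|\leq\|\phi\|_{\bar\tau}$, and $|z(t)|\leq2(1+\kappa)P\|\phi\|_{\bar\tau}$.

Thus the linear growth in Theorem~\ref{Th1} is optimal. The example also shows that some condition on the overshoot is needed: stabilizability for each $\bar\tau$ separately does not imply the LMI.
\end{example}

\begin{example}\label{Ex3}
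For one delay, the LMI of~\cite[Theorem~1]{Zhang} amounts to~\eqref{LMI} with the restriction $R_1=Q/b$ for a scalar $b>0$. For $0<\varepsilon<1$, take
\[
A_0=\diag(-1,-\varepsilon,1),\qquad A_1=\diag(1,\varepsilon,0),
\]
and $B=[0,0,1]^\top$. Under the restriction, the diagonal entries of~\eqref{projected} require
\[
-2a+b+\kappa^2a^2/b<0\quad\text{for }a=1\text{ and }a=\varepsilon .
\]
Hence $b<2\varepsilon$ and $\kappa<2\sqrt\varepsilon$. Without the restriction, $Q=I$ and $R_1=\diag(1,1/\varepsilon,1)$ solve~\eqref{projected} for every $\kappa<1$. So $\kappa^*\geq1/3$ by~\eqref{main}, for every $\varepsilon$. The quadratic Halanay test can therefore miss the true margin by an arbitrarily large factor. The cause is that one scalar must serve two time scales, an effect known in peak-to-peak analysis~\cite{Venkatesh}.
\end{example}

\section{Conclusions}\label{Sec6}

For linear plants with a stabilizable delay-free part, one LMI determines, within the optimal factor $2\nu-1$, how large the delayed terms can be under arbitrary bounded time-varying delays if the overshoot is to be independent of the delay bound. Above the LMI level, every causal controller has an overshoot that grows at least linearly with that bound. Below the level divided by $2\nu-1$, an event-triggered constant gain suffices. For $\nu\geq2$ the test does not decide the range in between. We also leave open whether the necessity extends to delays with a prescribed rate bound, and whether it has a lossless counterpart for output feedback.

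\end{document}
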